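# Tight bounds on the cohesion of Ward's method for agglomerative clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ward's method is the standard linkage method for the $k$-means objective. Its published guarantees require the input to be one-dimensional or well separated. We prove that, for any number of points in any dimension, the $k$-clustering built by Ward's method costs at most $k^{O(\sqrt{\log k})}$ times the optimum. This bound is tight up to the constant in the exponent.

More precisely, on inputs with at most $n$ points, where $n\ge k^{\log k}$, the worst-case approximation factor is $k^{\Theta(\min\{\log\log n,\sqrt{\log k}\})}$. We also determine how many clusters the method must keep to come within a polynomial factor of the optimal $k$-clustering. The answer is $2^{2^{\Theta(\sqrt{\log k})}}$.

## 1 Introduction

A hierarchical clustering describes a data set at every level of detail through a nested sequence of partitions. In practice it is usually built by a linkage method, which starts from singletons and repeatedly merges the two clusters that are closest according to some rule.

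Theoretical work on the subject has two aims. One is to design hierarchies that are provably good at every level. The other is to find out how good the hierarchies built by the methods in common use are. For single, complete and average linkage, the loss in cohesion at the level with $k$ clusters is bounded by a small polynomial in $k$, whatever the number of points [Arutyunova et al., 2024; Dasgupta and Laber, 2024; Laber and Batista, 2024].

This paper pursues the second aim for the remaining classical rule, that of Ward [1963], which always performs the merge that least increases the $k$-means cost. We show that its loss is also bounded by a function of $k$ alone, and we identify that function.

### 1.1 Our Results

Let $\mathcal X$ be a finite multiset in $\mathbb R^d$. The cost of a clustering is the sum of the squared distances from the points to the centroids of their clusters. Let $\mathrm{OPT}_k$ be the minimum cost of a $k$-clustering, and let $S_m$ be the cost of the $m$-clustering built by Ward's method. Let $\rho(k,n)$ be the least number such that $S_k\le\rho(k,n)\,\mathrm{OPT}_k$ on all inputs with at most $n$ points, in all dimensions and however ties are broken. Logarithms are in base 2.

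**The approximation factor.** Our main result is the following.

**Theorem 1.1.** *For every $k\ge2$ and every input,*
$$S_k\le k^{O(\sqrt{\log k})}\,\mathrm{OPT}_k .$$
*Moreover, for all sufficiently large $k$ and all $n\ge k^{\log k}$,*
$$\rho(k,n)=k^{\Theta(\min\{\log\log n,\ \sqrt{\log k}\})}.$$

We know of no published upper bound that depends only on $k$. The best published lower bound we know of is $\Omega(k^{\log(3/2)})$, roughly $k^{0.585}$ [Großwendt et al., 2019].

In Section 3 we obtain a first bound of $k^{O(\log k)}$. The main difficulty there is to remove the dependence on $n$. In Section 4 we reach the right exponent by showing that a long run of merges must use many directions at many scales, whereas $k$ centers supply only $\log k$ bits of entropy. In Section 5 we give matching instances, on which every execution builds the same tree.

**Allowing extra clusters.** One may hope to get a much better guarantee by stopping the method early. The number of clusters this requires is doubly exponential in $\sqrt{\log k}$.

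**Theorem 1.2.** *There are constants $a_1,a_2>0$ such that the following hold for all sufficiently large $k$.*

1. *On every input, $S_m=O(k^4)\,\mathrm{OPT}_k$ for all $m\ge 2^{2^{a_1\sqrt{\log k}}}$.*
2. *On some input of dimension $2^{O(\sqrt{\log k})}$, $S_m\ge k^{\Omega(\sqrt{\log k})}\,\mathrm{OPT}_k>0$ for all $m\le 2^{2^{a_2\sqrt{\log k}}}$.*

These are asymptotic worst-case statements. We do not determine the constants in the exponents, and our instances are very large.

### 1.2 Related Work

**Ward.** The closest work is by Großwendt, Röglin and Schmidt [2019]. They prove a factor of 2 for well-separated inputs, a constant factor on the line, and a lower bound of $\Omega((3/2)^d)$ for $k=2^d$. Other algorithms achieve a constant factor for hierarchical $k$-means [Plaxton, 2006; Lin et al., 2010], so the loss is due to the greedy rule and not to nesting.

**Other linkage methods.** Level-by-level guarantees were introduced by Dasgupta and Long [2005]. Our starting point is the work of Dasgupta and Laber [2024]. They bound the diameter of complete linkage by $k^{1.30}$ times the optimum, and give a $k^{1.59}$ cohesion bound for a class of rules that includes average linkage. In that class, the distance between two clusters lies between their smallest cross distance and the diameter of their union. Ward's distance grows with the sizes of the clusters and is not covered.

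**Techniques.** Ackermann et al. [2014] use packing arguments to bound the merges of complete linkage in fixed dimension. Summing per-step bounds of order $1/(m-k)$ appears in the analysis of reverse greedy by Chrobak et al. [2006]. Our dimension-free packings use Maurey's sampling argument [Pisier, 1981].

The lower bound draws on three ideas. A zero-drift walk can be recurrent in any dimension if more than half of its variance is radial [Georgiou et al., 2016]. Branches of a tree can be kept apart by a tree code, in the spirit of Schulman [1996]. A vector can be split into sparse pieces by sorting its coordinates [Candès et al., 2006].

## 2 Preliminaries

Let $\mu_A$ be the centroid of a cluster $A$. Merging $A$ and $B$ increases the cost by
$$\Delta(A,B)=\frac{|A||B|}{|A|+|B|}\|\mu_A-\mu_B\|^2=\min_q\big(|A|\|\mu_A-q\|^2+|B|\|\mu_B-q\|^2\big),$$
which we call the *height* of the merge.

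> **Algorithm 1 (Ward's method).**
> 1. Let $\mathcal W_n$ consist of the $n$ singletons.
> 2. For $m=n,\dots,2$, obtain $\mathcal W_{m-1}$ by merging two clusters of $\mathcal W_m$ with minimum $\Delta$. Let $t_m$ be this minimum.

For $m>n$ we set $\mathcal W_m=\mathcal W_n$ and $t_m=0$. Thus $S_m=\sum_{i>m}t_i$. The identity of Lance and Williams [1967],
$$(|A|+|B|+|D|)\Delta(A\cup B,D)=(|A|+|D|)\Delta(A,D)+(|B|+|D|)\Delta(B,D)-|D|\Delta(A,B),$$
gives the following well-known property.

**Proposition 2.1.** *If $\Delta(A,B)\le\min\{\Delta(A,D),\Delta(B,D)\}$, then $\Delta(A\cup B,D)$ is at least this minimum. In particular, the heights of successive merges never decrease.*

We say that a point $q$ *captures* $A$ at height $t$ if $|A|\|\mu_A-q\|^2<t/2$. The second formula for $\Delta$ gives our basic counting tool.

**Proposition 2.2.** *If all pairs in a family of clusters have $\Delta\ge t$, then each point captures at most one of these clusters at height $t$.*

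Until the end of Section 4 we fix $k\ge2$ and optimal centers $c_1,\dots,c_k$, and we write $\mathrm{OPT}=\mathrm{OPT}_k$. The center of a point $x$ is $c(x)$, and its index is the *label* of $x$. Put $\xi(x)=x-c(x)$. For a function $f$ on $\mathcal X$, let $f_A$ be its average over $A$, and let $v(A)=\sum_{x\in A}\|c(x)-c_A\|^2$. Note that $v$ is monotone under inclusion, and that
$$\sum_{A\in\mathcal W_m}|A|\|\xi_A\|^2\le \mathrm{OPT},\qquad \sum_{A\in\mathcal W_m}v(A)\le\sum_{A\in\mathcal W_m}\sum_{x\in A}\|c(x)-\mu_A\|^2\le2(S_m+\mathrm{OPT}).\tag{1}$$

**Proposition 2.3.** *Let $A$ be a cluster, $t>0$ and $\delta=\sqrt{t/|A|}$. At least one of the following holds.*

- *(a) A center captures $A$ at height $t$.*
- *(b) $\|\xi_A\|\ge\delta/10$.*
- *(c) Two centers are at a distance $\ell\ge\delta/4$ that satisfies $t\le 8v(A)\,\delta/\ell$.*

*Proof.* Suppose that (a) and (b) fail, and let $c$ be the center nearest to $c_A$. Then $\|c_A-c\|\ge\delta/\sqrt2-\delta/10\ge\delta/2$, so the average of $\|c(x)-c\|$ over $A$ is at least $\delta/2$. The terms that are at least $\delta/4$ contribute at least $\delta/4$ to this average. If $\ell$ is the smallest of them, then
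$$|A|\,\ell\delta/4\le\sum_{x\in A}\|c(x)-c\|^2=v(A)+|A|\|c_A-c\|^2\le2v(A),$$
where the last step uses the choice of $c$. This gives (c). ∎

The *size class* of $A$ is the power of two $w$ with $w\le|A|<2w$. The symbol $\lesssim$ hides absolute constants. Standard tools are collected in Appendix B.

## 3 A first bound on the cost of Ward's method

We first show that the cost grows slowly while many clusters remain (Lemma 3.2). We then bound the cost accumulated before the number of clusters drops to $2^{O(k^4)}$ (Lemma 3.3).

**Proposition 3.1.** *We have*
$$t_m\lesssim\frac{S_m+\mathrm{OPT}}{m-k}\quad(m>k),\qquad t_m\lesssim\frac1m\Big(\mathrm{OPT}+\frac{\log k}{\log m}S_m\Big)\quad(m\ge2k).\tag{2}$$
*Consequently, for $m'\ge m\ge2k$,*
$$S_m-S_{m'}\lesssim\log\frac{m'}m\cdot\Big(\mathrm{OPT}+\frac{\log k}{\log m}S_m\Big).\tag{3}$$

*Proof.* We may assume $m\le n$. Let $Q$ be the set of averages of $s$ centers, with repetitions allowed, so that $|Q|\le k^s$. Averaging the centers of $s$ independent random points of $A$ shows that
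$$|A|\operatorname{dist}(\mu_A,Q)^2\le|A|\|\xi_A\|^2+v(A)/s$$
(Fact B.1). By Proposition 2.2, the left side is at least $t_m/2$ for all but $k^s$ clusters of $\mathcal W_m$. Hence (1) gives
$$(m-k^s)\,t_m\le6\,\mathrm{OPT}+4S_m/s.$$
Taking $s=1$ and $s=\lfloor\log(m/2)/\log k\rfloor$ proves (2). Summing the second bound proves (3). ∎

**Lemma 3.2.** *For every $N\ge2k$, $S_k\le k^{O(\log\log N)}(S_N+\mathrm{OPT})$.*

*Proof.* Let $Y_m=S_m+\mathrm{OPT}\log N$. By (2), $Y_{m-1}\le Y_m\exp(O(1/(m-k)))$ for $k<m<2k$, and $Y_{m-1}\le Y_m\exp(O(\log k/(m\log m)))$ for $2k\le m\le N$. Multiply these inequalities and use $\log N\le k^{\log\log N}$. ∎

**Lemma 3.3.** *There is an integer $\Lambda=O(k^4)$ such that $S_{2^\Lambda}\lesssim k^2\log^2k\cdot\mathrm{OPT}$.*

The idea is that a large group of mutually distant clusters does not fit in a small part of the span of the centers. Either the group leaves that span, which is charged to $\mathrm{OPT}$, or its spread is much larger than the height at which its clusters merge.

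*Proof.* Let $\Lambda=b_0k^4$ for a large integer constant $b_0$, and put
$$K=2\lceil(1+8\sqrt\Lambda)^k\rceil,\qquad m=2^\Lambda,\qquad m'=m(\Lambda Kk^2)^2,\qquad Z=S_m+\mathrm{OPT}.$$
A *node* is a cluster of some $\mathcal W_i$ with $i\ge m$, and a *root* is a cluster of $\mathcal W_m$. The merges that produce $\mathcal W_{m'}$ are *early*. Their heights are at most $T:=t_{m'}\lesssim Z/m'$.

**Step 1: members.** For $t\in\{2^i:i\in\mathbb Z\}$, let $\mathcal P(t)$ be the clustering after all early merges of height less than $t$. Each cluster of $\mathcal P(2t)$ is a union of clusters of $\mathcal P(t)$. We call all of these parts, except one of largest size, *members of time $t$*, and we write $t_A=t$ for them.

There is one member of time $t$ for each early merge with height in $[t,2t)$, so $S_{m'}\le2\sum_At_A$. Members of time $t$ have pairwise $\Delta\ge t$, and they exist only if $t\le T$. A member that properly contains another is at least twice as large. Hence members of the same size class are disjoint.

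A member $A$ of size class $w$ is *dominated* by a member $A'$ of the same size class if some node $D$ contains both and $t_{A'}\ge8(|D|/w)^2t_A$. Fix $A'$ and $i\ge0$. The nodes $D\supseteq A'$ with $2^i\le|D|/w<2^{i+1}$ are nested, so together they contain fewer than $2^{i+1}$ members of class $w$. The members dominated by $A'$ therefore have total time at most
$$t_{A'}\sum_{i\ge0}\frac{2^{i+1}}{8\cdot4^i}=\frac{t_{A'}}2 .$$
We discard all dominated members. The remaining ones satisfy $S_{m'}\le4\sum_At_A$, and those of class $w$ inside a node $D$ have only $O(1+\log(|D|/w))$ distinct times.

**Step 2: groups.** Order the points so that every node is an interval. For each root, time and size class, list the corresponding members in this order and cut the list into *groups* of $K$ consecutive members. Fewer than $K$ *leftovers* remain in each list. Let $\hat A$ be the smallest node containing the group of $A$, or the root containing $A$ if $A$ is a leftover.

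Put $\gamma=1-1/\log K$. For a node $D$, let $\mathcal M(D)$ consist of the members $A\subseteq D$ that are leftovers or whose group is not contained in $D$. There are at most $3K$ of them for each time and size class. Summing over the size classes, with $2^i\le|D|/w<2^{i+1}$, gives
$$\sum_{A\in\mathcal M(D)}\Big(\frac{|A|}{|D|}\Big)^\gamma\lesssim\sum_{i\ge0}\min\{2^i,K(i+1)\}\,2^{-\gamma i}\lesssim\log K.\tag{4}$$
Indeed, each term with $i\le2\log K$ is at most 4, and the other terms sum to $O(1)$.

We claim that every $f:\mathcal X\to\mathbb R^d$ satisfies
$$\sum_{\text{members }A}|A|\|f_A-f_{\hat A}\|^2\lesssim\log^2K\sum_{\text{roots }F}\sum_{x\in F}\|f(x)-f_F\|^2.\tag{5}$$
For a non-root node $D$ with sibling $D'$ and parent $D^+$, put
$$\nu_D=\frac{|D||D'|}{|D^+|}\|f_D-f_{D'}\|^2 .$$
Then $\|f_D-f_{D^+}\|^2=\nu_D(1/|D|-1/|D^+|)$, and $\sum_D\nu_D$ is twice the double sum on the right of (5). Apply the triangle and Cauchy–Schwarz inequalities along the nodes $A\subseteq D\subsetneq\hat A$:
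$$|A|\|f_A-f_{\hat A}\|^2\le\Big[\sum_D\nu_D\Big(\frac{|A|}{|D|}\Big)^\gamma\Big]\Big[|A|^{1-\gamma}\sum_D|D|^\gamma\Big(\frac1{|D|}-\frac1{|D^+|}\Big)\Big].$$
The second factor is at most $|A|^{1-\gamma}\int_{|A|}^\infty s^{\gamma-2}ds=\log K$. Each of these nodes has $A\in\mathcal M(D)$, so summing over $A$ and using (4) proves (5).

**Step 3: members in groups.** Let $g(x)$ be the component of $x$ orthogonal to the span of the centers, so that $\sum_x\|g(x)\|^2\le\mathrm{OPT}$. Consider a group of time $t$ and class $w$. In the span of the centers, the ball of radius $\sqrt{\Lambda t/w}$ has a $\frac14\sqrt{t/w}$-net with at most $K/2$ points. After translation by $\mu_{\hat A}$, this net captures every member of the group for which
$$|A|\|g_A-g_{\hat A}\|^2\le t/8\quad\text{and}\quad|A|\|\mu_A-\mu_{\hat A}\|^2\le\Lambda t.$$
By Proposition 2.2, at least half of the group violates one of these inequalities. Applying (5) to $g$ and to the identity map, the members in groups have total time $\lesssim\log^2K\,(\mathrm{OPT}+Z/\Lambda)$.

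**Step 4: leftovers.** We apply Proposition 2.3 to each leftover $A$, with $t=t_A$.

Case (a) holds for at most $k$ members of each time. It contributes at most $2kT\lesssim Z/\Lambda$.

In case (b), $t_A\lesssim|A|\|\xi_A-\xi_F\|^2+|A|\|\xi_F\|^2$, where $F=\hat A$. By (5), and by (4) with $D=F$, the total is $\lesssim\log^2K\cdot\mathrm{OPT}$.

In case (c), fix the root $F$, the distance $\ell$ and the power of two $h=t_A/w$, which satisfies $\delta^2\le h\le32\ell^2$. There are at most $K$ such leftovers of each time, and
$$t_A\le\min\{T,\,8v(F)\sqrt h/\ell\}\le\sqrt{8Tv(F)}\,(h/\ell^2)^{1/4}.$$
The sums over $t_A$ and over $h$ are geometric, and $\ell$ takes at most $k^2$ values. By (1), the total is
$$\lesssim Kk^2\sum_F\sqrt{Tv(F)}\lesssim Kk^2\sqrt{TmZ}\lesssim Z/\Lambda.$$

Altogether $S_{m'}\lesssim\log^2K\,(\mathrm{OPT}+Z/\Lambda)$. Both $\log K$ and $\log(m'/m)$ are $O(k\log\Lambda)$, so adding (3) gives
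$$S_m\lesssim k^2\log^2\Lambda\,\Big(\mathrm{OPT}+\frac{S_m}\Lambda\Big),$$
with a constant independent of $b_0$. For large $b_0$, the coefficient of $S_m$ on the right is at most $1/2$, and the lemma follows. ∎

Applying Lemma 3.2 with $N=2^\Lambda$ or with $N=n$ gives the main result of this section.

**Theorem 3.4.** *For $n\ge2k$, $\rho(k,n)\le k^{O(\min\{\log\log n,\ \log k\})}$.*

## 4 A better bound for Ward's method

In view of Lemma 3.2, it suffices to show that the cost is still $k^{O(1)}\mathrm{OPT}$ when $2^{2^{O(\sqrt{\log k})}}$ clusters remain.

We divide the execution into windows and record the movement of the centroids in matrices. An entropy argument bounds the sum of their squared trace norms by about $\log k$ times the cost (Proposition 4.1). Packing at $I$ different scales shows that the same sum is at least about $I^2$ times the cost, apart from terms that are small or are paid for by $\mathrm{OPT}$ (Propositions 4.2 and 4.3). We then take $I$ to be a large multiple of $\sqrt{\log k}$.

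Let $b$ be a large constant. The constants hidden by $\lesssim$ do not depend on it. Put
$$I=\lceil b\sqrt{\log k}\rceil,\qquad R=2^{3I},\qquad u_1=2^{10I},\qquad u_2=u_1+2^{9I}.$$
By increasing $b$ we can make $2^I$ exceed any fixed multiple of $\log k$, for all $k\ge2$. We call $\mathcal P_u=\mathcal W_{2^u}$ *level $u$*, so larger levels are finer. Write $\tau_u=t_{2^u}$, $S=S_{2^{u_1}}$ and $Z=S+\mathrm{OPT}$.

Level $u$ is *active* if $u_2\le u<\Lambda$ and $\tau_u>0$. An active level has exactly $2^u$ clusters. Passing from $\mathcal P_{u+1}$ to $\mathcal P_u$ costs at most $2^u\tau_u$. Hence (3) and Lemma 3.3 give
$$S\lesssim(k^4+2^{9I})\,\mathrm{OPT}+2^{-I}Z\log k+\sum_{u\text{ active}}2^u\tau_u.\tag{6}$$

In this section the *roots* are the clusters of $\mathcal P_{u_1}$. Inside a root $F$, put $y_j=c_j-\mu_F$ and $y(x)=c(x)-\mu_F$. Then $x=\mu_F+y(x)+\xi(x)$, and $\sum_x\|y(x)\|^2\le2Z$ by (1). Let $p_j(A)$ be the fraction of the points of $A$ with label $j$.

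For $a=u_1,u_1+R,u_1+2R,\dots$, *window $a$* extends from level $a$ to level $a+2R$. It *serves* the levels $a+R\le u<a+2R$. Let $x$ have label $j$ and lie in $B\in\mathcal P_a$ and in $A\in\mathcal P_{a+2R}$. We call $x$ *unstable* in window $a$ if
$$p_j(A)>2\,(p_j(B)+1/k).$$
Within a window we write $y=y^{\rm st}+y^{\rm un}$, where $y^{\rm un}$ equals $y$ on the unstable points and is zero elsewhere. Let $\iota(x)$ be the number of windows in which $x$ is unstable.

For $B\in\mathcal P_a$, let $Y_{a,B}$ be the matrix with a column $\sqrt{|A|}\,(y^{\rm st}_A-y_B)$ for each $A\in\mathcal P_{a+2R}$ contained in $B$. Its trace norm $\|Y_{a,B}\|_{\rm tr}$ is the sum of its singular values.

**Proposition 4.1.** *We have*
$$\sum_x\iota(x)^2\|y(x)\|^2\lesssim Z\log^2k\qquad\text{and}\qquad\sum_a\sum_{B\in\mathcal P_a}\|Y_{a,B}\|_{\rm tr}^2\lesssim Z\log k.$$

*Proof.* Let $\psi(p)=p\ln(p+1/k)$ and
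$$D(p,q)=\frac{(p-q)^2}{\max\{p,q\}+1/k}.$$
Since $\psi''(p)\ge1/(p+1/k)$, we have $\psi(p)-\psi(q)-\psi'(q)(p-q)\ge D(p,q)/2$.

Fix a label $j$ and $G\in\mathcal P_a$. For any partition of $G$, the sum of $|A|\psi(p_j(A))$ over its parts lies between $|G|p_j(G)\ln(1/k)$ and $|G|p_j(G)\ln(1+1/k)$. We telescope this sum over the windows $a,a+2R,a+4R,\dots$. The linear terms cancel, because $p_j(B)$ is the weighted average of the $p_j(A)$ for $A\subseteq B$. We obtain
$$\sum|A|\,D(p_j(A),p_j(B))\le2|G|p_j(G)\ln(k+1).\tag{7}$$
The sum is over these windows and over the pairs $A\subseteq B\subseteq G$ taken from their last and first levels.

If $p>2(q+1/k)$, then $D(p,q)\ge p/6$. So by (7), a random point of $G$ with label $j$ is unstable in at most $12\ln(k+1)$ of these windows in expectation.

Now take a random point with label $j$ in a given root, and let $\iota_0$ count its unstable windows in one of the two alternating families of windows. Instability in a window is determined by the cluster of the point at the last level of that window. Given this cluster, the bound just proved applies to the later windows of the family. Expanding the square gives
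$$\mathbb E\,\iota_0^2\le(1+24\ln(k+1))\,\mathbb E\,\iota_0\lesssim\log^2k.$$
Since $y(x)$ depends only on the root and the label, the first claim follows.

For the second claim, write $y^{\rm st}_A=\sum_j\tilde p_j(A)y_j$, where $\tilde p_j(A)$ is $0$ if label $j$ is unstable in $A$ and is $p_j(A)$ otherwise. Put $\pi_j=p_j(B)+1/k$. Then
$$(\tilde p_j(A)-p_j(B))^2/\pi_j\le3D(p_j(A),p_j(B)).$$
In the stable case this holds because the denominator of $D$ is at most $3\pi_j$. In the unstable case the left side is at most $p_j(B)\le p_j(A)/2$.

The matrix $Y_{a,B}$ is a sum of matrices of rank at most one, one for each label. Since $\sum_j\pi_j=2$, the triangle and Cauchy–Schwarz inequalities give
$$\|Y_{a,B}\|_{\rm tr}^2\le\Big(\sum_j\|y_j\|\Big(\sum_A|A|(\tilde p_j(A)-p_j(B))^2\Big)^{1/2}\Big)^2\le6\sum_j\|y_j\|^2\sum_A|A|D(p_j(A),p_j(B)).$$
Summing and applying (7) to both families of windows gives at most $24\ln(k+1)\sum_x\|y(x)\|^2$. ∎

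We now classify the clusters of the active levels. The *scales* are the $I$ numbers $r=2^{I+1},2^{I+2},\dots,2^{2I}$. For each $Y_{a,B}$, choose an orthonormal basis $e_1,\dots,e_d$ of left singular vectors, with singular values $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. Define
$$q_r(z)=\sum_i\min\{1,i^2/r^2\}\langle z,e_i\rangle^2 .$$

Let $u$ be an active level served by window $a$. Let $A\in\mathcal P_u$ lie in $B\in\mathcal P_a$, and use the forms $q_r$ of $Y_{a,B}$. Put $\delta=\sqrt{\tau_u/|A|}$, and let $m_A$ be the average of $\|y(x)\|$ over $A$. Let $A^{(i)}$ be the cluster of level $u-i$ that contains $A$. Since $5r\le R$, we have $A^{(5r)}\subseteq B$ for every scale $r$. The *type* of $A$ at level $u$ is the first of the following conditions that holds.

1. A center captures $A$ at height $\tau_u$.
2. $\|\xi_A\|\ge\delta/10$.
3. No distance $\ell$ between two centers satisfies $\ell/(2^I\Lambda)\le\delta\le4\ell$.
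4. $m_A\le2^{4I}\delta$.
5. $\|y^{\rm un}_A\|>\delta/10$.
6. $q_r(y^{\rm st}_A-y^{\rm st}_{A^{(5r)}})\le\delta^2/100$ for some scale $r$.
7. None of the above.

We give each cluster of level $u$ the *weight* $\tau_u$. The last sum in (6) is then the total weight.

**Proposition 4.2.** *At each active level, at most half of the clusters have type 1, 4 or 6. Over all active levels, the total weight of types 2, 3 and 5 is $\lesssim\Lambda\,\mathrm{OPT}+2^{-I}Z\log k$.*

*Proof.* We count types 1, 4 and 6 with Proposition 2.2. There are at most $k\le2^u/8$ clusters of type 1. At a given level, the clusters that fail condition 3 belong to $O(k^2(I+\log\Lambda))\le2^{2^I}$ size classes. For a class $w$, put $\bar\delta=\sqrt{\tau_u/w}$, so that $\delta\le\bar\delta\le\sqrt2\,\delta$.

If $A$ has type 4, then $y_A$ is a convex combination of $0$ and the vectors $2^{4I}\bar\delta\,y_j/\|y_j\|$ with $y_j\ne0$. By Fact B.1, it is within $\delta/2$ of an average of $8\cdot2^{8I}$ of these vectors. This average, translated by $\mu_F$, is within $0.6\delta$ of $\mu_A$ and captures $A$. So the number of clusters of type 4 is at most
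$$2^{u_1}\cdot2^{2^I}(k+1)^{8\cdot2^{8I}}\le2^{u_2}/8\le 2^u/8.$$

For type 6, fix $r$, the cluster $A^{(5r)}$ and the size class. By Fact B.2, the set $\{q_r\le\bar\delta^2/100\}$ is covered by $(3e)^r$ balls of radius $\sqrt2\,\bar\delta/10\le\delta/5$. Translate their centers by $\mu_F+y^{\rm st}_{A^{(5r)}}$. Since conditions 2 and 5 fail, one of them is within $0.4\delta$ of $\mu_A$. So the number of clusters of type 6 is at most
$$\sum_r2^{u-5r}\,2^{2^I}(3e)^r\le\sum_r2^{u-r}\le2^u/4.$$

We turn to the weights. By (1), type 2 has weight at most $100\,\mathrm{OPT}$ per level. A cluster of type 3 has $\tau_u\le8v(A)/(2^I\Lambda)$ by Proposition 2.3, so this type has weight at most $16Z/(2^I\Lambda)$ per level. There are at most $\Lambda$ active levels.

Finally, let $m^*(x)$ be the largest $m_A$ among the clusters containing $x$ at levels $u\ge u_1$. Doob's inequality (Fact B.4) gives $\sum_xm^*(x)^2\le8Z$. If $A$ has type 5, then
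$$\tau_u=|A|\delta^2\le10\cdot2^{-4I}|A|\,\|y^{\rm un}_A\|\,m_A\le10\cdot2^{-4I}\sum_{x\in A}\|y^{\rm un}(x)\|\,m^*(x).$$
Each window serves $2^{3I}$ levels. The weight of type 5 is therefore at most $10\cdot2^{-I}\sum_x\iota(x)\|y(x)\|m^*(x)$. By Cauchy–Schwarz and Proposition 4.1, this is $\lesssim2^{-I}Z\log k$. ∎

**Proposition 4.3.** *The total weight of type 7 is $\lesssim Z\log k/I^2$.*

*Proof.* Fix $a$ and $B\in\mathcal P_a$. Let $\Gamma$ be the weight of the clusters of type 7 inside $B$ at the levels served by $a$. For $a<u\le a+2R$ and a scale $r$, put
$$E_u=\sum_{A\in\mathcal P_u,\ A\subseteq B}|A|\,q_r(y^{\rm st}_A-y^{\rm st}_{A^{(1)}}).$$
Increments of averages along nested partitions are orthogonal for every quadratic form. So at a served level, the same sum with $A^{(5r)}$ in place of $A^{(1)}$ equals $E_{u-5r+1}+\dots+E_u$. Since condition 6 fails for type 7,
$$\Gamma\le500\,r\sum_uE_u=500\,r\sum_{A\in\mathcal P_{a+2R},\ A\subseteq B}|A|\,q_r(y^{\rm st}_A-y^{\rm st}_B)\le500\,r\sum_i\min\{1,i^2/r^2\}\sigma_i^2.$$
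The last step holds because replacing the mean $y^{\rm st}_B$ by $y_B$ can only increase the sum.

Let $\beta_j=2^j\sigma_{2^j}$ for $j\ge0$, so that $\sum_j\beta_j\le2\|Y_{a,B}\|_{\rm tr}$. The indices $2^j\le i<2^{j+1}$ contribute at most $2000\,\beta_j^2\,2^{-|j-\log r|}$ to the last expression. Therefore
$$\sqrt\Gamma\lesssim\sum_j\beta_j\,2^{-|j-\log r|/2}.$$
Adding these inequalities over the $I$ scales gives $I\sqrt\Gamma\lesssim\|Y_{a,B}\|_{\rm tr}$. Square, sum over $a$ and $B$, and apply Proposition 4.1. ∎

We can now prove the upper bounds announced in the introduction.

**Theorem 4.4.** *There is $N=2^{2^{O(\sqrt{\log k})}}$ such that $S_N=O(k^4)\,\mathrm{OPT}$ on every input. Consequently, $S_k\le k^{O(\sqrt{\log k})}\,\mathrm{OPT}$.*

*Proof.* Take $N=2^{u_1}$. By (6) and Propositions 4.2 and 4.3,
$$S\lesssim(k^4+2^{9I})\,\mathrm{OPT}+(2^{-I}+I^{-2})\log k\cdot(S+\mathrm{OPT}).$$
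Fix $b$ so large that the coefficient of $S$ on the right, including the hidden constant, is at most $1/2$. Since $2^{9I}=O(k^4)$, the first claim follows. Lemma 3.2 gives the second. ∎

## 5 A matching lower bound

The notation of this section is independent of that of Sections 3 and 4.

A *walk* assigns a position $X(s)$ to every string $s$ of signs of length at most $H$, in such a way that $X(s,\pm1)=X(s)\pm v(s)$ for some *step* $v(s)$. The strings are the nodes of a complete binary tree. With uniformly random signs, a walk is a martingale. Our input consists of the $2^H$ positions of the leaves, so $X(s)$ is the centroid of the points below $s$.

A walk is *separated* if every node is strictly closer to its sibling than to all the other nodes of the same depth. The next proposition is a form of the reciprocal nearest neighbor principle [Murtagh, 1983]. Its proof is in Appendix A.

**Proposition 5.1.** *On the leaves of a separated walk, every execution of Ward's method builds the tree of the walk.*

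We will build a separated walk that starts with sizeable steps and typically ends extremely close to one of a few *anchors*. It uses two kinds of rounds. A contracting round draws the walk towards its current anchor. If the walk has strayed, a sparsifying round brings it near a sparse vector, which becomes the new anchor. Each round reduces a potential by a constant factor in expectation, and $2^{O(J^2)}$ anchors suffice for $J^3$ rounds.

**Parameters.** Put $\alpha=\sqrt{7/2}$ and $\theta=1/10$. We will choose small constants $\eta$ and $\gamma$, then a large constant $\lambda$, and then a small constant $\varepsilon$. The integer $J$ is large in terms of all of these. In this section $O(\cdot)$ and $\Omega(\cdot)$ may depend on the four constants, but $\lesssim$ does not.

The coordinates are divided into *blocks* of size $\kappa=\lceil J/\varepsilon^2\rceil$. Every new space that we introduce is padded to occupy whole new blocks. If $z_b$ is the part of $z$ in block $b$, define the norms
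$$[z]=J^{-1/2}\sum_b\|z_b\|,\qquad N(z)=\sqrt{\|z\|^2+[z]^2}.$$
A vector supported on at most $J+1$ blocks has $N(z)\le2\|z\|$.

The following lemma is the main ingredient. It keeps the branches of the tree apart while leaving more than half of the variance to a single direction: $7/2$ per step, against about $3$ for all the other directions together.

**Lemma 5.2.** *Let $J\le M\le2^{3J}$. There are walks $P$ and $Q$ with $M$ steps, starting at $0$ and using disjoint blocks, with the following properties.*

1. *$P$ uses at most $2J$ coordinates of one block, and its steps have squared length 3.*
2. *$Q$ uses $M^{O(1)}$ coordinates, and its steps have squared length at most $1/10$. Its final position satisfies $\mathbb E\,N(Q)^2\lesssim\varepsilon^2M$.*
3. *If $s$ and $s'$ have the same length and differ before their last sign, then*
$$\alpha^2\Big(\sum_is_i-\sum_is_i'\Big)^2+\|P(s)-P(s')\|^2+\|Q(s)-Q(s')\|^2\ge28.$$

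*Proof.* Let $p$ be the power of two in $(J/2,J]$, and set $s_i=1$ for $i\le0$. If two strings of length $l$ first differ at position $l-r+1$, we call $r$ their *lag*. The walk $P$ handles the lags $2\le r<p$, and $Q$ handles the others.

**Short lags.** Take $2p$ orthonormal vectors $h_i,f_i$, indexed modulo $p$, and put
$$P(s_1,\dots,s_l)=\sum_{i=1}^ls_i\,(h_i-h_{i+1}+s_{i-1}f_i).$$
Let $d_i=(s_i-s_i')/2$ for $i\le l$, and $d_{l+1}=0$. For a lag $r<p$, the indices $l-r+1,\dots,l+1$ are distinct modulo $p$. Also, $s_is_{i-1}\ne s_i's_{i-1}'$ exactly when $|d_i|\ne|d_{i-1}|$. So the first two terms in property 3 add up to four times
$$\tfrac72\Big(\sum_id_i\Big)^2+\sum_{i\le l+1}(d_i-d_{i-1})^2+\#\{i\le l:|d_i|\ne|d_{i-1}|\}.\tag{8}$$
We show that (8) is at least 7. If the support of $d$ has at least two maximal runs, the second term is at least 4 and the third is at least 3. Otherwise the support is a single run, and there are three cases.

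- The run contains a change of sign. Then the second term is at least 6 and the third is at least 1.
- The run has constant sign and length at least 2. Then the first term is at least 14.
- The run has length 1. It is not at position $l$, so (8) equals $7/2+2+2$.

**Long lags.** Let $q\in[p,M]$ be a power of two. Consider the walk whose $i$th step is a unit vector indexed by $(i\bmod2q;\ s_{i-2q},\dots,s_{i-1})$, where distinct indices give orthogonal vectors. Take two strings with lag $r\in[q,2q)$. They use the same vector, with opposite signs, at their first difference. All the vectors they use afterwards are distinct from it and from each other. Their squared distance is thus $4+2(r-1)\ge2q$.

The difference of their positions is determined by $l\bmod2q$ and the last $4q$ signs of each string. So the logarithm of the number of such differences, and of the number of step vectors, is $\lesssim q$. By Fact B.3, a linear map into dimension $\lesssim q$ preserves all their squared norms within a factor of 2. Apply this map, multiply by $\sqrt{28/q}$, and call the result $Q_q$. It gives squared distance at least 28 for lags in $[q,2q)$, and its steps have squared length at most $56/q$.

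Let $Q$ be the sum of the $Q_q$, placed in disjoint blocks. Its steps have squared length at most $224/J$, so $\mathbb E\|Q\|^2\le224M/J$. The walk $Q_q$ occupies $\lesssim q/\kappa+1$ blocks, and there are at most $3J$ values of $q$. Hence
$$(\mathbb E[Q]^2)^{1/2}\lesssim J^{-1/2}\sum_q\sqrt{(q/\kappa+1)M/q}\lesssim\sqrt M\big(\sqrt{J/\kappa}+J^{-1/2}\big)\lesssim\varepsilon\sqrt M.\qquad∎$$

The next proposition provides the motion used in a sparsifying round.

**Proposition 5.3.** *Let $M\ge J$, let $x\ne0$ be supported on $M^{O(1)}$ blocks, and put $\delta=\lambda N(x)/\sqrt M$. There is a walk $Y$ with $M$ steps of length at most $\delta/4$ that starts at $x$, stays within these blocks, and always satisfies $N(Y)\le4N(x)$. It ends at a vector supported on at most $J$ blocks, except with probability at most $\varphi=2^{-\lfloor\lambda^2/131\rfloor}$.*

*Proof.* Sort the nonzero blocks of $x$ by decreasing norm and take them $J$ at a time, which gives $x=\sum_gx^{(g)}$. Every block of $x^{(g+1)}$ has norm at most the average block norm of $x^{(g)}$, so $\|x^{(g+1)}\|\le[x^{(g)}]$. Thus
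$$R:=\sum_g\|x^{(g)}\|\le\|x\|+[x]\le2N(x),$$
and $x$ is a convex combination of the vectors $Rx^{(g)}/\|x^{(g)}\|$.

Place these vectors at the leaves of a binary tree of depth $O(\log M)$, and place at each inner vertex the weighted mean of the leaves below it. The walk starts at the root. From an inner vertex it moves on the segment joining the two children. The length of each step is the minimum of $\delta/4$ and the distance to the nearer endpoint. On reaching an endpoint the walk continues from that child, and at a leaf it stops. It stays in the convex hull of the leaves, so $\|Y\|\le R$ and $N(Y)\le2R$.

From any state, the expected number of further steps of length $\delta/4$ is at most $16R^2/\delta^2\le64M/\lambda^2$, by orthogonality of martingale increments. Each shorter step reaches an endpoint with probability at least $1/2$, so the expected number of those is $O(\log M)$. The expected remaining time is therefore at most $65M/\lambda^2$. By Markov's inequality, the walk stops with conditional probability at least $1/2$ in each period of $\lceil130M/\lambda^2\rceil$ steps. ∎

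**The instance.** Fix integers $M_0\in[J,2^J]$ and $1\le L\le J^3$. There are $L$ rounds, and round $i$ has $2M_i$ steps, where
$$M_i=\lceil M_0(1+J^{-2})^{i-1}\rceil\le2^{3J}.$$
It ends at depth $H_i=2(M_1+\dots+M_i)\lesssim J^2M_i$.

For every set of at most $J+1$ blocks and every integer $j$, fix an $\varepsilon2^{j-1}$-net of the Euclidean ball of radius $2^j$ in those blocks. Each net can be taken of size $(1+4/\varepsilon)^{(J+1)\kappa}=2^{O(J^2)}$.

The root is a unit vector in the first block, and its anchor is $0$. Algorithm 2 describes one round. All nodes of a given depth share the same new spaces, and $P$ and $Q$ are placed in new blocks in every round.

> **Algorithm 2 (round $i$, from a node with position $x$ and anchor $c$).** Let $M=M_i$ and $z=x-c$.
>
> 1. If $N(z)\le\frac\gamma2N(c)$, the round is *contracting*. Set $\sigma=\eta\|z\|$ and $e=z/\|z\|$, and let $Y$ be the constant walk at $x$.
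> 2. Otherwise the round is *sparsifying*. Set $\sigma=\lambda N(x)$, let $e$ be an unused coordinate vector in the block of $P$, and take $Y$ from Proposition 5.3.
> 3. *Ramp.* Put $\delta=\sigma/\sqrt M$. For $l=1,\dots,M$, take a new space of dimension $\lesssim H_i$. In it, give all nodes $\nu$ of the current depth unit vectors $u_\nu$ whose pairwise inner products are at most $1/10$ in absolute value (Fact B.3). The step from $\nu$ is $10\delta\,(1.1)^{l-M}u_\nu$. Let $U$ be the total displacement during the ramp.
> 4. *Main part.* Take $M$ more steps. When the signs chosen in this part form the string $s$, the position is
> $$Y(s)+U+\delta\Big(\alpha\Big(\sum_ls_l\Big)e+P(s)+Q(s)\Big).$$
> 5. *New anchor.* After a contracting round, $c'=c$. After a sparsifying round, let $Y^\circ$ be the final value of $Y$ if it is supported on at most $J$ blocks, and $0$ otherwise. Put $v=Y^\circ+\delta(\alpha(\sum_ls_l)e+P)$. Take the net for the blocks of $Y^\circ$ and $P$ and for the $j$ with $2^{j-1}<\|v\|+\sigma\le2^j$. Let $c'$ be its point nearest to $v$.

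The first $i$ rounds use $M_i^{O(1)}$ coordinates. We write $x'$ for the position at the end of a round, $z'=x'-c'$, and $\sigma'$ for the value of $\sigma$ in the next round.

**Proposition 5.4.** *The construction is well defined, and $M^{-O(1)}\le\sigma'/\sigma\le M^{O(1)}$. The walk is separated and uses $2^{O(J^2)}$ distinct anchors.*

*Proof.* Both $x'$ and $z'$ have a component of length $10\delta$ in the last space of the ramp. They are therefore nonzero, and $\sigma'\ge10\eta\delta$. The displacement in a round is $\lesssim\sqrt M\sigma$. In a contracting round $\|z\|=\sigma/\eta$. In a sparsifying round $\|x\|\le\sigma$ and $\|v\|,\|c'\|\lesssim\sqrt M\sigma$. In both cases $\|z'\|=O(\sqrt M\sigma)$, and so $N(z')\le M^{O(1)}\sigma$. A round is sparsifying only if
$$N(x)\le(1+2/\gamma)N(z).\tag{9}$$
Hence $\sigma'=O(N(z'))$ whichever kind the next round is. This proves the bounds on $\sigma'/\sigma$.

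The first round has $\sigma=\Theta(1)$, so every index $j$ used in line 5 has $|j|=O(JL)$. There are $2^{O(J)}$ blocks in total, and thus $2^{O(J^2)}$ sets of at most $J+1$ blocks. This bounds the number of anchors.

We prove separation by induction on the depth. It is trivial at depth 1. Consider a node reached by a ramp step of length $y$, whose parent was reached by a step of length $y_0$. We have $y\le1.1y_0$. Inside a ramp this holds by definition. At the start of a ramp it holds because the steps of the previous main part have length at least the previous $\delta$, and the factor $1.1^{1-M}$ outweighs the polynomial change in $\delta$.

Any other node of the same depth, except the sibling, has a different parent. By induction, the two parents are at distance at least $2y_0$. In the new space, $\|yu_\nu-y'u_{\nu'}\|^2\ge0.99y^2$ for every real $y'$. So the squared distance between the two nodes is at least $4y_0^2+0.99y^2>4y^2$, as required.

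Now consider a node in the main part. Its squared distance to its sibling is at most
$$4\big(\tfrac72+3+\tfrac1{10}+\tfrac1{16}\big)\delta^2<28\delta^2.$$
A node with a different ancestor at the end of the ramp is at squared distance at least $99\delta^2$, as seen in the last space of the ramp. A non-sibling with the same ancestor is at squared distance at least $28\delta^2$ by Lemma 5.2, because the steps of $Y$ are orthogonal to $e$ and to the spaces of $P$ and $Q$. ∎

We measure progress with the potential
$$V=N(z)^\theta N(c)^{2-\theta}+N(z)^2 .$$

**Lemma 5.5.** *The constants can be chosen so that, from any node at the start of a round, the potential $V'$ at the end of the round satisfies $\mathbb EV'\le(1-\gamma)V$.*

*Proof.* The lengths of the ramp steps are geometric. Thus $\|U\|\lesssim\delta$ and $[U]\lesssim\delta\sqrt{(H_i/\kappa+1)/J}\lesssim\varepsilon\sigma$. Together with Lemma 5.2, this shows that $\omega=U+\delta Q$ satisfies
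$$\mathbb E\,N(\omega)^2\lesssim\varepsilon^2\sigma^2.\tag{10}$$

**Case 1: the round is contracting.** Put $G=M^{-1/2}\sum_ls_l$ and $\bar P=M^{-1/2}P$. Then
$$z'=(1+\alpha\eta G)z+\sigma\bar P+\omega .$$
The vector $\bar P$ lies in one new block, and $\sigma\le\eta N(z)$. Therefore $N(z')\le N(z)(\sqrt{1+\zeta}+\zeta')$, where
$$\zeta=2\alpha\eta G+\eta^2(\alpha^2G^2+\|\bar P\|^2)\ge-1,\qquad\zeta'=\frac{\sigma\|\bar P\|/\sqrt J+N(\omega)}{N(z)}.$$
We have $\mathbb EG=0$, $\mathbb EG^2=1$ and $\mathbb E\|\bar P\|^2=3$. By (10), $\mathbb E\zeta'^2\lesssim\varepsilon^2$. By Fact B.4, the sixth moments of $G$ and $\|\bar P\|$ are bounded by absolute constants. Hence, with absolute constants in the error terms,
$$\mathbb E\zeta=\tfrac{13}2\eta^2,\qquad\mathbb E\zeta^2=14\eta^2+O(\eta^3),\qquad\mathbb E|\zeta|^3=O(\eta^3).$$
The function $(1+\zeta)^{1/20}$ has a negative fourth derivative, so it lies below its cubic Taylor polynomial at $0$. Consequently,
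$$\mathbb E(1+\zeta)^{\theta/2}\le1+\frac{\eta^2}{20}\Big(\frac{13}2-\frac{19}{40}\cdot14\Big)+O(\eta^3)=1-\frac{3\eta^2}{400}+O(\eta^3).$$
Fix $\eta\le1/4$ and $\gamma>0$ so that this is at most $1-3\gamma$. Since $t\mapsto t^\theta$ is subadditive, for all small enough $\varepsilon$ we get
$$\mathbb EN(z')^\theta\le(1-2\gamma)N(z)^\theta\qquad\text{and}\qquad\mathbb EN(z')^2\le2N(z)^2.$$
The condition in line 1 gives $2N(z)^2\le\gamma N(z)^\theta N(c)^{2-\theta}$. Thus $\mathbb EV'\le(1-\gamma)V$.

**Case 2: the round is sparsifying.** Here
$$z'=(v-c')+(Y-Y^\circ)+\omega .$$
We have $\mathbb E\|v\|^2\lesssim\sigma^2$ and $\|v-c'\|\le\varepsilon(\|v\|+\sigma)$. Both $v$ and $c'$ lie in the same set of at most $J+1$ blocks. By Proposition 5.3 and (10),
$$\mathbb EN(z')^2\lesssim(\varepsilon^2+\varphi)\sigma^2,\qquad\mathbb EN(c')^2\lesssim\sigma^2.$$
Hölder's inequality and (9) give
$$\mathbb EV'\lesssim(\varepsilon^2+\varphi)^{\theta/2}\sigma^2\le(\varepsilon^2+\varphi)^{\theta/2}\lambda^2(1+2/\gamma)^2\,V.$$
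Since $\lambda^2\varphi^{\theta/2}\to0$ as $\lambda\to\infty$, we can fix $\lambda$, and then $\varepsilon$, so that $\mathbb EV'\le V/2\le(1-\gamma)V$. ∎

**Theorem 5.6.** *There is a constant $C$ such that the following holds on the instance above. If $k\ge2^{CJ^2}$, $1\le i\le L$ and $m\le2^{H_i-2}$, then in every execution*
$$\mathrm{OPT}_k\le2|\mathcal X|(1-\gamma)^L\qquad\text{and}\qquad S_m\ge|\mathcal X|\,M_i^{-O(i)}.$$

*Proof.* Assign every leaf to its anchor. By Proposition 5.4, this uses at most $k$ centers. Initially $V\le2$, and always $\|z\|^2\le V$. So Lemma 5.5 gives the first bound.

By Propositions 5.1 and 5.4, Ward's method builds the tree of the walk. The height of the merge that forms a node is the number of points below the node times the squared length of its step. The last step of round $i$ thus corresponds to $2^{H_i-1}$ merges, each of height at least $|\mathcal X|\,2^{1-H_i}\delta^2$. Here $\delta\ge M_i^{-O(i)}$ by Proposition 5.4. Only $m-1$ merges are performed after $\mathcal W_m$, so at least half of these merges count towards $S_m$. ∎

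*Proof of Theorems 1.1 and 1.2.* The upper bounds are Theorems 3.4 and 4.4, together with the monotonicity of $S_m$. For the lower bounds, let $J=\lfloor\sqrt{(\log k)/C}\rfloor$.

For Theorem 1.1, take $M_0=J$ and
$$L=\big\lfloor J^2\min\{J,\tfrac1{10}\ln\log n\}\big\rfloor .$$
Since $\log n\ge\log^2k$, we have $J=O((\log n)^{1/4})$. Hence $H_L\lesssim J^3(\log n)^{1/10}=o(\log n)$, and the instance has at most $n$ points. Take $i=\lceil(\log k)/J\rceil=O(J)$. Then $i\le L$, $M_i=O(J)$ and $H_i\ge2\log k$. Theorem 5.6 with $m=k$ gives
$$\rho(k,n)\ge2^{\Omega(L)-O(J\log J)}=k^{\Omega(\min\{\log\log n,\ \sqrt{\log k}\})}.$$

For Theorem 1.2, take $M_0=2^J$, $L=J^3$ and $i=1$. The dimension is $2^{O(J)}$. There are more than $k$ distinct points, so $\mathrm{OPT}_k>0$. For every $m\le2^{2^J}$ we get $S_m/\mathrm{OPT}_k\ge2^{\Omega(J^3)}=k^{\Omega(\sqrt{\log k})}$. ∎

## A Proof of Proposition 5.1

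Suppose that the method starts from the clusters given by the nodes of one depth. They have equal sizes. So each cluster $A$ and its sibling $A'$ satisfy
$$\Delta(A,A')<\Delta(A,D)\quad\text{for every other cluster }D.\tag{11}$$
By Proposition 2.1, (11) persists when the method merges two clusters other than $A$ and $A'$. Hence the first merge that involves $A$ is with $A'$.

Now consider a merge of height $t$ that is not one of these sibling merges. Just before it, all values of $\Delta$ are at least $t$. Imagine performing the outstanding sibling merges at this moment, one at a time. By (11), Proposition 2.1 applies to each of them and to every third cluster. So they preserve (11) for the remaining pairs, and they keep all values of $\Delta$ at least $t$. The merge under consideration is therefore still a legal choice afterwards.

Thus the merges other than the sibling merges form an execution that starts from the nodes one level higher. The proposition follows by induction on the depth. ∎

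## B Useful inequalities

**Fact B.1 (Maurey's argument).** *Let $W$ be a random vector with mean $\mu$, and let $\bar W$ be the average of $s$ independent copies of $W$. For every $z$,*
$$\mathbb E\|\bar W-z\|^2=\|\mu-z\|^2+\tfrac1s\,\mathbb E\|W-\mu\|^2 .$$
*In particular, some value of $\bar W$ has $\|\bar W-z\|^2$ at most the right side.*

**Fact B.2.** *A ball of radius $R$ in $\mathbb R^r$ has a $\delta$-net with at most $(1+2R/\delta)^r$ points. In any dimension, the set $\{z:\sum_i\min\{1,i^2/r^2\}z_i^2\le1\}$ is covered by at most $(3e)^r$ balls of radius $\sqrt2$.*

*Proof.* The first claim is the usual volume bound. For the second, we may assume that the dimension is at least $r$. The coordinates after the $r$th have total norm at most 1. The first $r$ coordinates lie in an ellipsoid $E$ with semi-axes $r/i\ge1$. The balls of radius $1/2$ around a maximal 1-separated subset of $E$ have disjoint interiors and lie in $\frac32E$. So this subset has at most $3^r\prod_{i\le r}(r/i)\le(3e)^r$ points. ∎

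**Fact B.3** [Johnson and Lindenstrauss, 1984]. *For $p\ge2$ vectors in a Euclidean space and $0<\beta<1$, some linear map into dimension $\lesssim\beta^{-2}\log p$ preserves their squared norms within a factor $1\pm\beta$.*

Applied to an orthonormal family and to its pairwise sums and differences, this gives $p$ unit vectors in dimension $\lesssim\log p$ whose pairwise inner products are at most $1/10$ in absolute value.

**Fact B.4.** *A real martingale $X_0,\dots,X_M$ satisfies $\mathbb E\max_iX_i^2\le4\,\mathbb EX_M^2$ (Doob's inequality). A martingale in a Euclidean space that starts at $0$ and has steps of length at most $a$ satisfies $\Pr(\|X_M\|\ge t)\le2\exp(-t^2/(2Ma^2))$* [Pinelis, 1994].
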